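\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ZCP}{\mathrm{ZCP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}

\title{The ZCP Divergence Contracts at the Same Rate as KL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q$ be a prior, $P$ a posterior, and $K$ a Markov kernel that post-processes the parameter, for instance by adding noise, dropping coordinates, or running a sampler. A large literature determines the factor by which $K$ shrinks the Kullback--Leibler (KL) divergence from $Q$. Kuzborskij et al.\ (2024) showed that in PAC-Bayes bounds the square root of KL can be replaced by the orderwise smaller ZCP divergence. We ask whether this replacement gives up the contraction.

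It does not. For every prior and every kernel, the two divergences contract at the same rate up to a universal constant. Hence every entropy factorization and every modified log-Sobolev inequality has an equivalent ZCP version. We also classify the $f$-divergences with this property. Under mild regularity, they are exactly those for which $f'(x)$ grows like a positive finite power of $\ln x$. Finally, we obtain a linear description of entropy contraction itself: its gap is comparable to the gap of an operator norm on the Orlicz space of the ZCP divergence.
\end{abstract}

\section{Introduction}

Suppose that a learner sees i.i.d.\ examples $X_1,\dots,X_n$ and returns a distribution $P$ on a parameter space $\Theta$. For a loss $L:\Theta\times\mathcal X\to[0,1]$, its generalization gap is $\int\Delta_n\,dP$, where
\[
\Delta_n(\theta)=\frac1n\sum_{i=1}^n L(\theta,X_i)-\E L(\theta,X_1).
\]
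Classical PAC-Bayes bounds \citep{McA} control this gap by $\sqrt{D_\KL(P,Q)/n}$ plus a confidence term, where $Q$ is a data-free prior. Building on \citet{ZCP}, \citet{KJWJO} replaced $\sqrt{D_\KL}$ by the \emph{ZCP divergence}. With its parameter set to one, this is
\begin{equation}\label{eq:zcp}
D_\ZCP(P,Q)=\int\phi\Big(\frac{dP}{dQ}-1\Big)dQ,\qquad \phi(t)=|t|\sqrt{\ln(1+t^2)} .
\end{equation}
They proved that $D_\ZCP\le\sqrt{8D_\TV D_\KL}$, where $D_\TV$ is the total variation distance.

Size is only one reason to choose a divergence. KL is also used because we know how it evolves. If a kernel $K$ is applied to the parameter, then
\[
D_\KL(PK,QK)\le\eta_\KL(Q,K)\,D_\KL(P,Q)\qquad\text{for all }P,
\]
and the best constant $\eta_\KL(Q,K)$, the \emph{contraction coefficient}, is known or well estimated in many cases. The inequalities of Han and Shearer, entropy factorization for spin systems, and modified log-Sobolev inequalities are all of this form. This suggests a question:
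\begin{center}
\emph{Does a kernel that contracts KL also contract the ZCP divergence, and how fast?}
\end{center}

There are reasons for doubt. The bound by $\sqrt{8D_\TV D_\KL}$ does not help, since it brings back the KL divergence of the input, which may be infinite. The proofs for KL usually rest on its chain rule. Moreover, the answer is negative for other small divergences. Erasing a random coordinate of the uniform $d$-cube, $d\ge2$, removes at least a $1/d$ fraction of KL, but need not remove any total variation.

\paragraph{Our contributions}
We show that the answer is positive in full generality, and that the converse holds too. There is a universal constant $C$ such that, for every prior and kernel (Theorem~\ref{thm:zcp}),
\begin{equation}\label{eq:power}
\eta_\KL(Q,K)^{C}\ \le\ \eta_\ZCP(Q,K)\ \le\ \eta_\KL(Q,K)^{1/C}.
\end{equation}
The constant does not depend on the dimension or on the smallest prior mass, and reversibility is not needed.

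We then identify the property responsible for this. For a generator with $f(1)=f'(1)=0$, define the \emph{index}
\[
\iota(f)=\lim_{x\to\infty}\frac{x\ln x\,f''(x)}{f'(x)}\in[0,\infty].
\]
For smooth generators of polynomial growth, the index decides how the \emph{gap} $\gamma_f=1-\eta_f$ compares with $\gamma_\KL$, uniformly over all priors and kernels (Theorem~\ref{thm:class}):
\begin{center}
\begin{tabular}{llcc}
\hline
index & examples & $\gamma_f\gtrsim\gamma_\KL$ & $\gamma_f\lesssim\gamma_\KL$\\
\hline
$0$ & squared Hellinger, Jensen--Shannon, $x\ln\ln x$ & no & yes\\
in $(0,\infty)$ & ZCP, KL, $x\ln^\alpha x$ for $\alpha>0$ & yes & yes\\
$\infty$ & $\chi^2$, $x^p$ for $p>1$ & yes & no\\
\hline
\end{tabular}
\end{center}
The formulas in the table describe growth at infinity. The same index decides which divergences satisfy Han's inequality up to a dimension-free constant (Corollary~\ref{cor:han}).

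Our third result concerns KL itself. The coefficient $\eta_{\chi^2}$ is the squared norm of a linear operator on mean-zero functions in $L^2$, namely the squared maximal correlation. We prove an analogue for entropy: $\gamma_\KL$ is comparable to one minus the norm of the same operator on the Orlicz space of $\phi$ (Theorem~\ref{thm:norm}).

\section{Additional related work}

\paragraph{Contraction coefficients}
The coefficient $\eta_\KL(Q,K)$ goes back to \citet{AG}, who related it to hypercontractivity; see \citet{Rag} and \citet{PW} for accounts. After maximizing over $Q$, all non-affine operator convex generators have the same coefficient \citep{CRS}. That supremum equals one in many cases of interest, including the cube above. For a fixed prior, one has $\eta_{\chi^2}\le\eta_f$ for smooth $f$. \citet{MZ} give reverse bounds whose constants depend on the smallest prior mass. \citet{Rag} and \citet{NS} use integral representations to compare coefficients within particular families, and \citet{EM} bound contraction by duality. We know of no earlier two-sided comparison, uniform in $(Q,K)$, between $\gamma_\KL$ and the gap of a generator with a different order of growth.

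\paragraph{Functional inequalities}
The closest result we know is due to \citet{APS}. They show, for Dirichlet forms, that the modified log-Sobolev inequality is equivalent to the whole family of Beckner inequalities with constants uniform as $p\downarrow1$. That family consists of the generators $x^p$ and contains KL as a limit. Our equivalence holds for a single generator, which may be smaller than KL, and for one step of an arbitrary kernel. For diffusions, where gradients obey a chain rule, \citet{CG} study the decay of general convex functionals through capacities. Exact tensorization of $f$-entropies holds when $1/f''$ is concave \citep{LO,Cha}. The ZCP generator is far from that class, since its $1/f''$ is superlinear.

\paragraph{Origins of the techniques}
Our change of variable is an Orlicz version of the classical Mazur map \citep{BL}. Comparing dissipations through a two-point inequality is the idea behind the Stroock--Varopoulos inequality and its extensions \citep{MOS}. Truncation and splitting at a median are standard for Sobolev inequalities \citep{BCLS}. Appendix~\ref{app:strong} uses real interpolation, and an integral over mixtures with the prior in the manner of \citet{NS}. The new ingredient is the Bregman estimate of Lemma~\ref{lem:mazur}.

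\section{Definitions and preliminaries}

Let $Q$ be a probability measure on $\Theta$ that gives some set a mass in $(0,1)$. Let $K$ be a Markov kernel from $\Theta$ to any measurable space. For convex $f$ with $f(1)=0$ and $P\ll Q$, put $D_f(P,Q)=\int f(dP/dQ)\,dQ$ and
\[
\eta_f=\eta_f(Q,K)=\sup_{P:\ 0<D_f(P,Q)<\infty}\frac{D_f(PK,QK)}{D_f(P,Q)},\qquad\gamma_f=1-\eta_f .
\]
The generator of KL is $k(x)=x\ln x-x+1$, and we write $\kappa(t)=k(1+t)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the generators involved, but never on $Q$, $K$ or $P$.

\subsection{Jensen deficits}

Draw $\theta\sim Q$ and $Y\sim K(\theta,\cdot)$. For an integrable function $h$ of $\theta$ and a convex $F$, put
\[
\bar h=\E[h\mid Y],\qquad J_F(h)=\E F(h)-\E F(\bar h)\ge0 .
\]
If $r=dP/dQ$, then $\bar r$ is the density of $PK$ with respect to $QK$. So $\gamma_f$ is the infimum of $J_f(r)/\E f(r)$ over densities $r$. Let $B_F(x,y)=F(x)-F(y)-F'(y)(x-y)$ be the Bregman divergence. Call $w$ \emph{one-sided} if $w\ge0$ and $Q(w>0)\le1/2$. We use four elementary facts.
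\begin{itemize}
\item[(F1)] If $F-G$ is convex on an interval containing the range of $h$, then $J_G(h)\le J_F(h)$. Adding an affine function to $F$ does not change $J_F$.
\item[(F2)] For differentiable $F$ and $Y$-measurable $Z$, we have $J_F(h)=\E B_F(h,\bar h)\le\E B_F(h,Z)$. The difference of the two sides is $\E B_F(\bar h,Z)$.
\item[(F3)] For bounded $u$, and for $v\ge0$ with $\E\kappa(v)<\infty$,
\[
\E\Var(u\mid Y)\ge\gamma_\KL\Var(u),\qquad J_\kappa(v)\ge\gamma_\KL\big(\E\kappa(v)-\kappa(\E v)\big).
\]
For the first, take $r=1+\epsilon(u-\E u)$ and let $\epsilon\to0$. For the second, take $r=(1+v)/\E(1+v)$.
\item[(F4)] If $v$ is one-sided and $\Phi$ is convex with $\Phi(0)=0$, then $\E\Phi(v)\ge\frac12\Phi(2\E v)$. This follows from Jensen's inequality on $\{v>0\}$, since $\Phi(t)/t$ is nondecreasing.
\end{itemize}

\section{The index of a divergence}

Let $\cF$ consist of the continuous $f:[0,\infty)\to\R$ that are $C^2$ with $f''>0$ on $(0,\infty)$, satisfy $f(1)=f'(1)=0$, and obey $xf'(x)=O(f(x))$ as $x\to\infty$. For $x>1$ put
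\[
\iota_f(x)=\frac{x\ln x\,f''(x)}{f'(x)}=\frac{d\ln f'(x)}{d\ln\ln x}.
\]
The index $\iota(f)$ is the limit at infinity, when it exists in $[0,\infty]$. For KL we have $\iota_k\equiv1$. The following calculation is carried out in Appendix~\ref{app:phi}.

\begin{lemma}\label{lem:phi}
The function $\phi$ in \eqref{eq:zcp} is $C^2$ on $\R$, with
\[
\phi''(t)\asymp\frac1{(1+|t|)\sqrt{\ln(e+|t|)}},\qquad \phi(\lambda t)\le\lambda^2\phi(t)\quad(\lambda\ge1).
\]
The generator $\phi(x-1)$ belongs to $\cF$ and has index $1/2$.
\end{lemma}

We will often look at a generator to the right of a base point. Let $\cY$ consist of the $\Phi\in C^2([0,\infty))$ with $\Phi(0)=\Phi'(0)=0$, $\Phi''>0$, and $t\Phi'(t)=O(\Phi(t))$ as $t\to\infty$. Put
\[
I_\Phi(t)=\frac{(1+t)\ln(1+t)\,\Phi''(t)}{\Phi'(t)},\qquad t>0 .
\]
This function is continuous and positive, and it tends to $1$ at zero. Similarly $t\Phi'/\Phi$ tends to $2$ at zero, so there is $p\ge2$ with
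\begin{equation}\label{eq:p}
\Phi(t)\le t\Phi'(t)\le p\,\Phi(t)\qquad(t\ge0).
\end{equation}
If $f\in\cF$ and $x_0>0$, then $\Phi(t)=B_f(x_0+t,x_0)$ belongs to $\cY$. Indeed, for large $t$ we have $\Phi'(t)\asymp f'(x_0+t)$, and hence
\begin{equation}\label{eq:inherit}
\Phi(t)\asymp f(x_0+t),\qquad I_\Phi(t)\asymp\iota_f(x_0+t).
\end{equation}

The next lemma, proved in Section~\ref{sec:mazur}, explains the role of the index. It says that the substitution which matches the values of two generators also controls their Bregman divergences.

\begin{lemma}[Change of variable]\label{lem:mazur}
Let $\Phi,\Psi\in\cY$ satisfy $\sup I_\Phi<\infty$ and $\inf I_\Psi>0$, and let $\lambda_0>0$. There is $C=C(\Phi,\Psi,\lambda_0)$ such that, for every $\lambda\ge\lambda_0$, the map $\psi=\Phi^{-1}\circ(\lambda\Psi)$ satisfies
\[
B_\Phi(\psi(x),\psi(y))\le C\lambda\,B_\Psi(x,y)\qquad(x,y\ge0).
\]
Consequently, if $w\ge0$, $\E\Psi(w)<\infty$ and $v=\psi(w)$, then
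\begin{equation}\label{eq:transfer}
\E\Phi(v)=\lambda\,\E\Psi(w),\qquad J_\Phi(v)\le C\lambda\,J_\Psi(w).
\end{equation}
\end{lemma}

\section{Main results}

We begin with the ZCP divergence. The first comparison below is informative when contraction is weak, and the second when it is strong.

\begin{theorem}[ZCP contracts like KL]\label{thm:zcp}
There is a universal constant $C$ such that, for every $Q$ and $K$,
\[
\text{\rm(a)}\quad\frac{\gamma_\KL}{C}\le\gamma_\ZCP\le C\gamma_\KL,
\qquad\qquad
\text{\rm(b)}\quad\frac{\eta_\KL}{C}\le\eta_\ZCP\le C\sqrt{\eta_\KL}.
\]
Neither exponent in {\rm(b)} can be improved.
\end{theorem}

This implies \eqref{eq:power} with a larger constant. If $\eta_\KL\le C^{-4}$, then (b) gives $\eta_\ZCP\le\eta_\KL^{1/4}$. Otherwise $\ln(1/\eta_\KL)\lesssim\gamma_\KL\lesssim\gamma_\ZCP\le\ln(1/\eta_\ZCP)$. The other side follows in the same way.

Part (b) is proved in Appendix~\ref{app:strong}. Part (a) is a case of the next theorem, which is proved in Section~\ref{sec:proof} and Appendix~\ref{app:sep}.

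\begin{theorem}[Classification]\label{thm:class}
Let $f\in\cF$.
\begin{itemize}
\item[\rm(a)] If $\liminf_{x\to\infty}\iota_f(x)>0$, there is $C_f$ such that $\gamma_f\ge\gamma_\KL/C_f$ for all $Q,K$.
\item[\rm(b)] If $\limsup_{x\to\infty}\iota_f(x)<\infty$, there is $C_f$ such that $\gamma_f\le C_f\gamma_\KL$ for all $Q,K$.
\item[\rm(c)] The conclusion of {\rm(a)} is false if $\iota(f)=0$, and that of {\rm(b)} is false if $\iota(f)=\infty$, already on finite spaces.
\end{itemize}
In particular, if $f$ has an index, then $\gamma_f\asymp\gamma_\KL$ for all $Q,K$ if and only if $0<\iota(f)<\infty$.
\end{theorem}

\begin{remark}
\citet{KJWJO} allow a parameter $c>0$, which corresponds to the generator $\phi(c(x-1))/c$. Its index is $1/2$, so Theorem~\ref{thm:class} applies for each fixed $c$. The constant must depend on $c$. On a finite space this divergence, divided by $\sqrt{8\ln c}$, tends to $D_\TV$ as $c\to\infty$. For the cube in the introduction, moving mass between two antipodal points gives a posterior whose total variation does not contract. The choice $c=1$ suffices for PAC-Bayes bounds at a fixed sample size; see Corollary~\ref{cor:pac}.
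\end{remark}

For the linear description, let $\|h\|_\phi=\inf\{s>0:\E\phi(h/s)\le1\}$ and
\[
N(Q,K)=\sup\big\{\|\bar h\|_\phi:\ \E h=0,\ \|h\|_\phi=1\big\}.
\]

\begin{theorem}[Entropy contraction as an operator norm]\label{thm:norm}
There is a universal constant $C$ such that, for every $Q$ and $K$,
\[
\gamma_\KL/C\ \le\ 1-N(Q,K)\ \le\ C\gamma_\KL .
\]
\end{theorem}

The proof is in Appendix~\ref{app:norm}. On mean-zero functions, the norm dual to $\|\cdot\|_\phi$ is equivalent to the usual sub-Gaussian norm. Thus a kernel contracts entropy exactly when its averaging operator contracts this version of the sub-Gaussian norm, and the two gaps are comparable.

\subsection{Transferring known KL inequalities to the ZCP divergence}

\paragraph{Han's and Shearer's inequalities}
Let $Q$ be a product measure on $d$ coordinates. Let $S$ be an independent random set that contains each coordinate with probability at most $q$. Shearer's inequality for relative entropy \citep{MT} states that $\E_SD_\KL(P_S,Q_S)\le qD_\KL(P,Q)$, where subscripts denote marginals. In other words, the kernel $\theta\mapsto(S,\theta_S)$ has $\eta_\KL\le q$. Han's inequality is the case where $S$ omits one uniformly chosen coordinate.

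\begin{corollary}\label{cor:han}
In this setting, for a universal $C$,
\[
\E_SD_\ZCP(P_S,Q_S)\le\min\Big\{1-\frac{1-q}{C},\ C\sqrt q\Big\}\,D_\ZCP(P,Q).
\]
Moreover, let $f\in\cF$ have an index. There is a constant $C_f$ such that
\[
D_f(P,Q)\le C_f\sum_{i=1}^d\big(D_f(P,Q)-D_f(P_{-i},Q_{-i})\big)
\]
for all $d$, all product measures $Q$ and all $P$ of finite divergence, if and only if $\iota(f)>0$.
\end{corollary}

The positive statements follow from Theorems~\ref{thm:zcp} and~\ref{thm:class}(a). Necessity holds because the index-zero example in Appendix~\ref{app:sep} uses this very kernel. The same transfer applies to entropy factorizations for dependent priors, such as those of \citet{CP}.

\paragraph{Modified log-Sobolev inequalities}
Let $(K_t)_{t\ge0}$ be a Markov semigroup that preserves $Q$. Let $\rho_f$ be the largest $\rho$ such that $\eta_f(Q,K_t)\le e^{-\rho t}$ for all $t$, and define $\rho_N$ in the same way from $N(Q,K_t)$. Up to normalization, $\rho_\KL$ is the modified log-Sobolev constant \citep{BT}.

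\begin{corollary}\label{cor:mlsi}
We have $\rho_\ZCP\asymp\rho_N\asymp\rho_\KL$ with universal constants. Also $\rho_f\asymp\rho_\KL$ for every $f\in\cF$ with $0<\iota(f)<\infty$.
\end{corollary}

\begin{proof}
All these coefficients are submultiplicative. If $\eta_\KL(Q,K_t)\le e^{-\rho t}$ for all $t$, then
\[
\eta_f(Q,K_t)\le\eta_f(Q,K_{t/m})^m\le\big(1-(1-e^{-\rho t/m})/C_f\big)^m\longrightarrow e^{-\rho t/C_f}
\]
as $m\to\infty$. The other comparisons follow in the same way from Theorems~\ref{thm:class} and~\ref{thm:norm}.
\end{proof}

\paragraph{PAC-Bayes bounds after post-processing}
The following bound is proved in Appendix~\ref{app:pac}.

\begin{corollary}\label{cor:pac}
Fix $n$, $Q$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $P\ll Q$ and all kernels $K$ with $QK=Q$,
\[
\int|\Delta_n|\,d(PK)\le\frac{C\sqrt{\eta_\KL(Q,K)}\;D_\ZCP(P,Q)+2+\sqrt{\ln(2/\delta)}}{\sqrt n},
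\]
where $C$ is universal.
\end{corollary}

So the factor $\sqrt{\eta_\KL}$ that post-processing contributes to a classical bound multiplies the smaller complexity term as well, even when $D_\KL(P,Q)=\infty$.

\section{Conclusions}

Up to constants, passing from KL to the ZCP divergence loses no strong data-processing inequality and gains none. The two belong to one class of generators, described by a positive finite index. We have not optimized the constants, so the results concern rates and do not yet give numerical certificates. The classification also leaves open generators that are infinite at zero, and those whose local index oscillates down to zero or up to infinity.

\section{Proof of Theorem~\ref{thm:class}(a,b): comparison with KL}\label{sec:proof}

We first prove the change-of-variable lemma. Each direction of the theorem then consists of reducing to one-sided functions and applying \eqref{eq:transfer}.

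\subsection{Proof of Lemma~\ref{lem:mazur}}\label{sec:mazur}

Choose $A\ge1\ge a>0$ with $I_\Phi\le A$ and $I_\Psi\ge a$. Choose $p$ so that \eqref{eq:p} holds for both functions. Put
\[
\ell(t)=\ln(1+t),\qquad\omega(t)=\frac{d\ln\ell(t)}{d\ln t}=\frac{t}{(1+t)\ell(t)} .
\]
The function $\omega$ decreases from $1$, and $\omega(t)\sim1/\ln t$ at infinity. For $x\ne y$, let $m=\max\{x,y\}$ and
\[
R(x,y)=\begin{cases}(1-y/x)\,\big(1-\ell(y)/\ell(x)\big),&y<x,\\[2pt](1-x/y)^2\,\omega(y),&x<y.\end{cases}
\]

\paragraph{Comparing both Bregman divergences with $R$.}
We claim that
\begin{equation}\label{eq:R}
B_\Phi(x,y)\le Ap\,\Phi(m)R(x,y),\qquad B_\Psi(x,y)\ge a2^{-p-1}\Psi(m)R(x,y).
\end{equation}
By the choice of $A$ and $a$, the ratio $\Phi'/\ell^A$ is nonincreasing and $\Psi'/\ell^a$ is nondecreasing. On $[0,1]$ we have $1-s^A\le A(1-s)$ and $1-s^a\ge a(1-s)$. Hence, for $0\le z<z'$,
\begin{equation}\label{eq:slopes}
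\Phi'(z')-\Phi'(z)\le A\Phi'(z')\Big(1-\frac{\ell(z)}{\ell(z')}\Big),\qquad
\Psi'(z')-\Psi'(z)\ge a\Psi'(z')\Big(1-\frac{\ell(z)}{\ell(z')}\Big).
\end{equation}

Suppose $y<x$. Then $B_\Phi(x,y)\le(x-y)(\Phi'(x)-\Phi'(y))\le Ax\Phi'(x)R(x,y)$. With $z=(x+y)/2$, concavity of $\ell$ gives
\[
B_\Psi(x,y)\ge\frac{x-y}2\big(\Psi'(z)-\Psi'(y)\big)\ge\frac a4\,x\Psi'(x/2)\,R(x,y).
\]
By \eqref{eq:p}, $x\Phi'(x)\le p\Phi(x)$ and $x\Psi'(x/2)\ge2\Psi(x/2)\ge2^{1-p}\Psi(x)$. This proves \eqref{eq:R} in this case.

Suppose $x<y$. Then $B_\Phi(x,y)=\int_x^y(\Phi'(y)-\Phi'(z))\,dz$, and likewise for $\Psi$. The function $(t-x)/(1+t)$ is increasing and concave in $t$, so
\[
\int_x^y\Big(1-\frac{\ell(z)}{\ell(y)}\Big)dz=\frac1{\ell(y)}\int_x^y\frac{t-x}{1+t}\,dt
\]
lies between $\frac12yR(x,y)$ and $yR(x,y)$. Now \eqref{eq:slopes} and \eqref{eq:p} give \eqref{eq:R}.

\paragraph{The map $\psi$ increases $R$ by at most a constant factor.}
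Differentiating $\Phi(\psi)=\lambda\Psi$ and using \eqref{eq:p} gives $d\ln\psi/d\ln t\le p$. For $t,s\ge1$ we have $\Psi(t)\ge\Psi(1)t$ and $\Phi(s)\le\Phi(1)s^p$. Therefore $\psi(t)\ge(\lambda_0\Psi(1)t/\Phi(1))^{1/p}$ for all $t$ beyond a threshold that does not depend on $\lambda$. By the properties of $\omega$, there is $b\ge1$, independent of $\lambda\ge\lambda_0$, with
\[
\omega(\psi(t))\le b\,\omega(t)\qquad(t>0).
\]
It follows that $d\ln\ell(\psi(t))/d\ln\ell(t)\le pb$. Integrating the two derivative bounds gives, for $0\le z<z'$,
\[
1-\frac{\psi(z)}{\psi(z')}\le p\Big(1-\frac z{z'}\Big),\qquad
1-\frac{\ell(\psi(z))}{\ell(\psi(z'))}\le pb\Big(1-\frac{\ell(z)}{\ell(z')}\Big).
\]
So $R(\psi(x),\psi(y))\le p^2b\,R(x,y)$ in both cases of the definition.

\paragraph{Conclusion.}
Since $\Phi(\psi(m))=\lambda\Psi(m)$, two uses of \eqref{eq:R} give
\[
B_\Phi(\psi(x),\psi(y))\le Ap^3b\,\lambda\Psi(m)R(x,y)\le\frac{2^{p+1}Ap^3b}{a}\,\lambda B_\Psi(x,y).
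\]
To obtain \eqref{eq:transfer}, apply (F2) with $Z=\psi(\bar w)$. \qed

\subsection{Proof of part (a)}

We allow signed functions, since Theorem~\ref{thm:norm} needs them. In this subsection $F$ is either $f(1+\cdot)$ on $[-1,\infty)$ for some $f\in\cF$, or $\phi$ on $\R$. The function $h$ takes values in the domain of $F$ and satisfies
\[
\E h=0,\qquad\E|h|\le2,\qquad\E F(h)<\infty .
\]
This includes $h=r-1$ for every density $r$ of finite divergence. Define
\[
u=\min\{3,\max\{-\tfrac12,h\}\},\qquad w_\pm=(\pm h-2)_+,\qquad\Psi(t)=B_F(2+t,2).
\]
When the domain is $[-1,\infty)$ we have $w_-=0$. Since $\E(\pm h)_+\le1$, both $w_\pm$ are one-sided and have mean at most one.

\begin{lemma}\label{lem:split}
We have $\E F(h)\lesssim\Var(u)+\E\Psi(w_+)+\E\Psi(w_-)$ and
\[
\E\Var(u\mid Y)+J_\Psi(w_+)+J_\Psi(w_-)\lesssim J_F(h).
\]
\end{lemma}

\begin{proof}
Where $|h|\le3$, we have $F(h)\lesssim u^2$. Where $\pm h>3$, we have $F(h)+|h|\lesssim\Psi(w_\pm)$ by \eqref{eq:inherit}. For the first claim it remains to bound $(\E u)^2\le3|\E u|$. Note that $\E u=\E(u-h)$. If $\E u\le0$, then $|\E u|\le\E(h-3)_+\lesssim\E\Psi(w_+)$. If $\E u>0$, then
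\[
\E u\le\E(-\tfrac12-h)_+\lesssim Q(u=-\tfrac12)+\E\Psi(w_-),
\]
and $Q(u=-\frac12)\le4\Var(u)$ by Chebyshev's inequality.

For the second claim, let $G$ be a convex function whose derivative is the clipping map, so that $u=G'(h)$. As $G'$ is $1$-Lipschitz, $(G'(x)-G'(y))^2\le2B_G(x,y)$. By (F2), $\E\Var(u\mid Y)\le2J_G(h)$. By (F1), $J_G(h)\lesssim J_F(h)$, because $F''$ is bounded below on $[-\frac12,3]$.

Finally, put $G_\pm(x)=\Psi((\pm x-2)_+)$. Jensen's inequality gives $\bar w_\pm\ge(\pm\bar h-2)_+$, so $J_\Psi(w_\pm)\le J_{G_\pm}(h)$. This is at most $J_F(h)$, because $F-G_\pm$ is convex.
\end{proof}

\begin{lemma}\label{lem:center}
Let $s\in(0,1)$ and $M\ge1$. There is $c=c(s,M)>0$ such that every one-sided $v$ with $\E\kappa(v)<\infty$ and $\E(1+v)^s\le M$ satisfies $\E\kappa(v)-\kappa(\E v)\ge c\,\E\kappa(v)$.
\end{lemma}

\begin{proof}
Put $g=1+v$ and $\mu=\E g$. The ratio $\kappa(2t)/(2\kappa(t))$ is continuous, exceeds $1$ for $t>0$, and tends to $2$ at zero. So if $\mu\le M^{2/s}$, the claim follows from (F4).

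If $\mu>M^{2/s}$, Jensen's inequality under the probability measure $(g/\mu)Q$ gives
\[
(1-s)\,\E[g\ln g]\ge\mu\ln\frac{\mu}{\E g^s}\ge(1-s/2)\,\mu\ln\mu .
\]
Since $1-s\le(1-s/2)^2$, we get $\mu\ln\mu\le(1-s/2)\E[g\ln g]$. Therefore
\[
\E\kappa(v)-\kappa(\E v)=\E[g\ln g]-\mu\ln\mu\ge\tfrac s2\,\E[g\ln g]\ge\tfrac s2\,\E\kappa(v).\qedhere
\]
\end{proof}

Part (a) is the case $h=r-1$ of the following statement.

\begin{proposition}\label{prop:lower}
If $F=\phi$, or if $F=f(1+\cdot)$ with $\liminf\iota_f>0$, then $J_F(h)\gtrsim\gamma_\KL\,\E F(h)$.
\end{proposition}

\begin{proof}
By \eqref{eq:inherit}, $\inf I_\Psi>0$. Let $w$ be $w_+$ or $w_-$, and define the one-sided function $v$ by $\kappa(v)=\Psi(w)$. With $p$ as in \eqref{eq:p} for $\Psi$, we have $1+v\le2+\kappa(v)\lesssim(1+w)^p$. Hence $\E(1+v)^{1/p}\lesssim1$. Applying Lemma~\ref{lem:center}, then (F3), then \eqref{eq:transfer} with $\Phi=\kappa$ and $\lambda=1$,
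\[
\gamma_\KL\,\E\Psi(w)=\gamma_\KL\,\E\kappa(v)\lesssim J_\kappa(v)\lesssim J_\Psi(w).
\]
Also $\gamma_\KL\Var(u)\le\E\Var(u\mid Y)$ by (F3). Adding these bounds and using Lemma~\ref{lem:split} completes the proof.
\end{proof}

\subsection{Proof of part (b)}

We first show that weak contraction of KL always has a small one-sided witness.

\begin{lemma}\label{lem:witness}
For every $\gamma>\gamma_\KL$ there is a one-sided $w$ with $0<\E\kappa(w)\le3$ and $J_\kappa(w)\le160\gamma\,\E\kappa(w)$.
\end{lemma}

\begin{proof}
Choose a density $r$ with $D=\E k(r)\in(0,\infty)$ and $J_k(r)\le\gamma D$. For $\epsilon\in(0,1)$, put $r_\epsilon=1-\epsilon+\epsilon r$ and $k_\epsilon(x)=k(1-\epsilon+\epsilon x)$. Since $k_\epsilon''\le\epsilon k''$,
\[
\E k(r_\epsilon)\le\epsilon D,\qquad J_k(r_\epsilon)\le\epsilon\gamma D .
\]
In the other direction, $k_\epsilon\ge\epsilon^2k/2$. For $x\ge1$ this follows by comparing second derivatives, and for $x\le1$ it follows from $k_\epsilon(x)\ge\epsilon^2(x-1)^2/2$ and $k(x)\le(x-1)^2$. Also, $r_\epsilon\ge\max\{1-\epsilon,\epsilon r\}$ gives
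\begin{equation}\label{eq:mix}
\E k(r_\epsilon)\ge(1-\epsilon)\ln(1-\epsilon)+\epsilon\,\E[r\ln(\epsilon r)]\ge\epsilon\big(D-\ln(1/\epsilon)-1\big).
\end{equation}
Take $\epsilon=1/\max\{8,D\}$. Use the first lower bound if $D\le8$, and \eqref{eq:mix} otherwise. In both cases $\E k(r_\epsilon)\ge\epsilon D/16$. Thus $z=r_\epsilon$ is a density with
\[
z\ge\tfrac12,\qquad0<\E k(z)\le1,\qquad J_k(z)\le16\gamma\,\E k(z).
\]

Let $m\in[\frac12,2]$ be a median of $z$. Put $z_\pm=(\pm(z-m))_+$ and $G(x)=\kappa(|x-m|)$, so that $G(z)=\kappa(z_+)+\kappa(z_-)$. On $[\frac12,\infty)$ we have $k''/5\le G''\le2k''$, and hence $B_k(x,m)/5\le G(x)\le2B_k(x,m)$. Moreover, $\E B_k(z,m)=\E k(z)+B_k(1,m)$ and $B_k(1,m)\le\frac12$. Therefore
\[
\tfrac15\E k(z)\le\E\kappa(z_+)+\E\kappa(z_-)\le3 .
\]
As in Lemma~\ref{lem:split}, Jensen's inequality and (F1) give $J_\kappa(z_+)+J_\kappa(z_-)\le J_G(z)\le2J_k(z)$. So one of $z_+$ and $z_-$ has the required properties.
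\end{proof}

Now suppose $\limsup\iota_f<\infty$. Put $\Phi(t)=B_f(\frac12+t,\frac12)$, so that $\sup I_\Phi<\infty$ by \eqref{eq:inherit}. Take $\gamma>\gamma_\KL$ and $w$ from Lemma~\ref{lem:witness}, and let $v=\Phi^{-1}(\lambda\kappa(w))$. As $\lambda$ runs through $(0,\infty)$, the mean $\E v$ increases continuously from $0$ to $\infty$. Choose $\lambda$ with $\E v=\frac12$. Then
\[
3\lambda\ge\lambda\,\E\kappa(w)=\E\Phi(v)\ge\Phi(\tfrac12),
\]
so Lemma~\ref{lem:mazur} applies with $\Psi=\kappa$ and $\lambda_0=\Phi(\frac12)/3$. The function $r=\frac12+v$ is a density, and
\[
J_f(r)=J_\Phi(v)\lesssim\lambda J_\kappa(w)\lesssim\gamma\,\E\Phi(v).
\]
By (F4), $\E\Phi(v)\ge\frac12\Phi(1)$. Hence
\[
\E f(r)=\E\Phi(v)-\Phi(\tfrac12)\ge\Big(1-\frac{2\Phi(1/2)}{\Phi(1)}\Big)\E\Phi(v),
\]
and the factor is positive by strict convexity. So $\gamma_f\lesssim\gamma$. Letting $\gamma\downarrow\gamma_\KL$ proves part (b). \qed

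\appendix

\section{Proof of Theorem~\ref{thm:zcp}(b): strong contraction}\label{app:strong}

Let $h=r-1$ for a density $r$. We use $k(1+t)\asymp\kappa(|t|)$ for $t\ge-1$, and $\kappa(2t)\le4\kappa(t)$ for $t\ge0$.

\paragraph{Upper bound.}
For $t\ge0$ put $\Gamma_\lambda(t)=\min\{\kappa(t)/\lambda^2,t\}$. The integral $\int_1^\infty\Gamma_\lambda(t)\,d\lambda$ equals $\kappa(t)$ if $\kappa(t)\le t$, and $2\sqrt{t\kappa(t)}-t$ otherwise. Comparing orders at zero and at infinity,
\begin{equation}\label{eq:interp}
\int_1^\infty\Gamma_\lambda(t)\,d\lambda\asymp\phi(t).
\end{equation}
Take any $\eta\in(0,1]$ with $\eta\ge\eta_\KL$. For $\lambda\ge1$, let $T>1$ solve $\eta\kappa(T)=\lambda^2T$, and split $h=h_1+h_2$ with
\[
h_1=\min\{h,T\}-\E\min\{h,T\},\qquad h_2=(h-T)_+-\E(h-T)_+ .
\]
Since $\E\min\{h,T\}\le0$, the function $1+h_1$ is a density. Contraction of KL, followed by Jensen's inequality for the centering term, gives
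\[
\E\kappa(|\bar h_1|)\lesssim\eta\,\E\kappa(|h_1|)\lesssim\eta\,\E\kappa(|\min\{h,T\}|).
\]
Also $\E|\bar h_2|\le2\E(h-T)_+$, and $\Gamma_\lambda(|\bar h|)\le4\kappa(|\bar h_1|)/\lambda^2+2|\bar h_2|$ pointwise. Hence
\[
\E\Gamma_\lambda(|\bar h|)\lesssim\E\Big[\frac{\eta}{\lambda^2}\kappa(|\min\{h,T\}|)+(h-T)_+\Big]=\E\Gamma_{\lambda/\sqrt\eta}(|h|),
\]
where the equality uses the choice of $T$. Integrate over $\lambda\ge1$, substitute $\lambda'=\lambda/\sqrt\eta$, and apply \eqref{eq:interp}. This gives $\E\phi(\bar h)\lesssim\sqrt\eta\,\E\phi(h)$.

\paragraph{Lower bound.}
For $t\ge0$,
\begin{equation}\label{eq:abel}
\kappa(t)\asymp\int_0^\infty e^s\phi(e^{-s}t)\frac{ds}{\sqrt s}.
\end{equation}
For $t\le e$, both sides are of order $t^2$. For $t>e$, the range $s\le\ln t$ contributes an amount of order
\[
t\int_0^{\ln t}\sqrt{\frac{1+\ln t-s}{s}}\,ds\asymp t\ln t,
\]
and the rest contributes $O(t)$. This proves \eqref{eq:abel}. Each $1+e^{-s}h$ is a density, so $\E\phi(e^{-s}\bar h)\le\eta_\ZCP\,\E\phi(e^{-s}h)$ whenever $\E k(r)<\infty$. Integrating this as in \eqref{eq:abel} gives $\E k(\bar r)\lesssim\eta_\ZCP\,\E k(r)$.

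\paragraph{Sharpness.}
Let $Q=\cN(0,1)$. For $K(\theta,\cdot)=\epsilon\delta_\theta+(1-\epsilon)Q$, convexity gives $\eta_\ZCP\le\epsilon$ and $\eta_\KL\le\epsilon$. Letting $D\to\infty$ in \eqref{eq:mix} shows that $\eta_\KL=\epsilon$. So the lower bound has the right order.

For $K(\theta,\cdot)=\cN(\epsilon\theta,1-\epsilon^2)$, the Gaussian log-Sobolev inequality \citep{Gross} gives $\eta_\KL\le\epsilon^2$. We have $\phi(x-1)=x\sqrt{2(\ln x)_+}+O(1+x)$, and under $P=\cN(m,1)$ the variable $\ln r$ has law $\cN(m^2/2,m^2)$. Thus $D_\ZCP(P,Q)=m+O(1)$ as $m\to\infty$. Since $PK=\cN(\epsilon m,1)$, we get $\eta_\ZCP\ge\epsilon$. So the upper bound has the right order too. \qed

\section{Proof of Theorem~\ref{thm:norm}: the operator norm}\label{app:norm}

By Lemma~\ref{lem:phi} and convexity, $\phi(x+y)\le2\phi(x)+2\phi(y)$. Also, $\|h\|_\phi=1$ if and only if $\E\phi(h)=1$.

\paragraph{Bounding the norm from above.}
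Let $\E h=0$ and $\E\phi(h)=1$. Since $\phi(2)>2$, Jensen's inequality gives $\E|h|\le2$. By Proposition~\ref{prop:lower}, $\E\phi(\bar h)\le1-c\gamma_\KL$ for a universal $c\in(0,1)$. The inequality $\phi(\lambda t)\le\lambda^2\phi(t)$ then gives
\[
\|\bar h\|_\phi\le\sqrt{1-c\gamma_\KL}\le1-c\gamma_\KL/2 .
\]

\paragraph{Bounding the norm from below.}
Take $\gamma>\gamma_\KL$ and $w$ from Lemma~\ref{lem:witness}. Define $v\ge0$ by $\phi(v)=\lambda\kappa(w)$, and put $\mu=\E v$ and $h=v-\mu$. As $v$ is one-sided,
\[
\tfrac12\phi(\mu)\le\E\phi(h)\le2\E\phi(v)+2\phi(\mu)\le4\E\phi(v)\le12\lambda .
\]
So $\E\phi(h)$ tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. It is continuous in $\lambda$ by dominated convergence. Choose $\lambda$ with $\E\phi(h)=1$. Then $\lambda\ge1/12$ and $\phi(\mu)\le2$. Hence $\mu\le2$ and $\E\phi(v)\le2+2\phi(\mu)\le6$.

By Lemma~\ref{lem:phi}, $\phi''(t-\mu)\lesssim\phi''(t)$ uniformly over $\mu\in[0,2]$. Therefore (F1) and \eqref{eq:transfer} give
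\[
J_\phi(h)\lesssim J_\phi(v)\lesssim\lambda J_\kappa(w)\lesssim\gamma\,\E\phi(v)\lesssim\gamma .
\]
Thus $\E\phi(\bar h)\ge1-C\gamma$. If $C\gamma<1$, convexity gives $\E\phi(\bar h/(1-C\gamma))\ge1$, so $N(Q,K)\ge1-C\gamma$. If $C\gamma\ge1$, this bound is trivial. Let $\gamma\downarrow\gamma_\KL$. \qed

\section{Other omitted proofs}

\subsection{Proof of Theorem~\ref{thm:class}(c)}\label{app:sep}

\paragraph{Index zero.}
Let $Q$ be uniform on $\{-1,1\}^d$, and let $Y=(I,\theta_{-I})$ for a uniform coordinate $I$. By Han's inequality, $\gamma_\KL\ge1/d$. We show that $\gamma_f=o(1/d)$.

Put $W(x)=\sup_{t\ge x}tf''(t)$. We have $tf''(t)=\iota_f(t)f'(t)/\ln t$, and $f'(t)/\ln t$ is eventually decreasing because $\iota_f\to0$. Hence $W(\frac12)<\infty$ and $W(x)=o(f'(x)/\ln x)$.

Let $g=\prod_j(1+\theta_j/2)$, let $g_i$ be the same product without its $i$th factor, and take $r=(1+g)/2$. Then $\bar r=(1+g_I)/2$. So $|r-\bar r|=g_I/4$, and both $r$ and $\bar r$ are at least $\frac12+g_I/4$. By Taylor's formula,
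\[
B_f(r,\bar r)\le\frac{g_I}8\,W\Big(\frac12+\frac{g_I}4\Big).
\]
Under the probability measure $gQ$, the variables $\ln(1+\theta_j/2)$ are i.i.d., bounded, and have positive mean. By Hoeffding's inequality there is $b>0$ such that, for large $d$, the event $E=\{g_1\ge8e^{bd}\}$ has $gQ$-probability at least $1-e^{-bd}$. By symmetry in the coordinates,
\[
J_f(r)\le W(e^{bd})+W(\tfrac12)e^{-bd}=o\big(f'(e^{bd})/d\big).
\]
On $E$ we have $r\ge2e^{bd}$, so convexity gives $f(r)\ge f'(e^{bd})r/2\ge f'(e^{bd})g/4$. Therefore $\E f(r)\ge\frac14(1-e^{-bd})f'(e^{bd})$, and $d\gamma_f\to0$.

\paragraph{Infinite index.}
Let $Q$ be uniform on the $M$ vertices of a $3$-regular expander, and let $K$ be one step of the lazy random walk. The spectral gap gives $\E\Var(u\mid Y)\gtrsim\Var(u)$ for all $u$, uniformly in $M$. Taking $P$ to be a point mass gives $\gamma_\KL\le\ln4/\ln M$.

Use the notation of Lemma~\ref{lem:split} with $h=r-1$. Then $w_-=0$ and $w_+\le M$. Put
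\[
a_M=\min\Big\{1,\ \inf_{0<t\le M}\frac{t\Psi''(t)}{\Psi'(t)}\Big\}.
\]
Since $I_\Psi(t)\to\infty$, we have $a_M\ln M\to\infty$.

Let $x,y\in[0,M]$ be distinct and put $m=\max\{x,y\}$. By \eqref{eq:p}, $\Psi''\gtrsim a_M\Psi(m)/m^2$ on $[m/2,m]$. This range contains the upper half of the interval between $x$ and $y$. Also by \eqref{eq:p}, $|\sqrt{\Psi(x)}-\sqrt{\Psi(y)}|\le\frac p2\sqrt{\Psi(m)}\,|x-y|/m$. Hence
\[
B_\Psi(x,y)\gtrsim a_M\Psi(m)\frac{(x-y)^2}{m^2}\gtrsim a_M\big(\sqrt{\Psi(x)}-\sqrt{\Psi(y)}\big)^2 .
\]
The function $\zeta=\sqrt{\Psi(w_+)}$ is one-sided, so $\E\zeta^2\le2\Var(\zeta)$. With (F2), this gives
\[
\E\Psi(w_+)\lesssim\E\Var(\zeta\mid Y)\lesssim J_\Psi(w_+)/a_M .
\]
Lemma~\ref{lem:split} now yields $\gamma_f\gtrsim a_M$. As $a_M\ln M\to\infty$, no bound $\gamma_f\le C_f\gamma_\KL$ can hold. \qed

\subsection{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

Near zero, $\phi(t)=t^2\sqrt{\ln(1+t^2)/t^2}$ is analytic and $\phi''(0)=2$. For $t>0$, put $s=t^2/(1+t^2)$ and $\Lambda=\ln(1+t^2)=-\ln(1-s)$. Then
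\[
\phi'(t)=\sqrt\Lambda+\frac s{\sqrt\Lambda},\qquad
\phi''(t)=\frac{t}{(1+t^2)\sqrt\Lambda}\Big(3-2s-\frac s\Lambda\Big).
\]
Comparing power series gives $\Lambda\ge s/(1-s/2)$. So the last bracket lies in $[\frac12,3]$, and it tends to $1$ at infinity. This gives the estimate on $\phi''$ and the limit $t\ln t\,\phi''(t)/\phi'(t)\to\frac12$. The scaling inequality follows from $\ln(1+\lambda^2t^2)\le\lambda^2\ln(1+t^2)$, and it implies $t\phi'(t)\le2\phi(t)$. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}\label{app:pac}

We use a fixed-$n$ form of the Fenchel--Young argument of \citet{KJWJO}. For an independent standard Gaussian $Z$ and fixed $\theta$, Hoeffding's lemma gives
\[
\E e^{n\Delta_n(\theta)^2}=\E e^{\sqrt{2n}Z\Delta_n(\theta)}\le\E e^{Z^2/4}=\sqrt2 .
\]
By Markov's inequality, $\int e^{n\Delta_n^2}dQ\le2/\delta$ with probability at least $1-\delta$. On this event, the function $G=(\sqrt n|\Delta_n|-\sqrt{\ln(2/\delta)})_+$ satisfies $\int(e^{G^2}-1)\,dQ\le1$, and hence $\int G\,dQ\le1$.

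For every real $t$ we have $|t|G\le\phi(t)+e^{G^2}-1$. This is clear if $G^2\le\ln(1+t^2)$. Otherwise, both $|t|$ and $G$ are at most $\sqrt{e^{G^2}-1}$. Taking $t=dP'/dQ-1$ and integrating gives
\[
\int G\,dP'\le D_\ZCP(P',Q)+2\qquad\text{for every }P'\ll Q .
\]
Take $P'=PK$ and apply Theorem~\ref{thm:zcp}(b). \qed

\end{document}
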